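# Semi-supervised learning below the sample spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the cluster assumption, unlabeled data are thought to help only if the margin $\gamma$ between clusters exceeds the spacing $m^{-1/d}$ of the $m$ unlabeled points. We ask whether this is a limit on all learners or only on those that link nearby points. We work in the model of Singh, Nowak and Zhu, with $n$ labels and an $\alpha$-smooth target on each cluster. In the plane the limit is real, up to a logarithmic factor. In every dimension $d\ge3$ it is not. If three or more clusters are allowed and their densities have smoothness above $1/2$, the minimax risk below the spacing is, up to constants,
$$n^{-2\alpha/(2\alpha+d)}+\min\big\{n^{-1/d},\,(m^2|\gamma|^{d+2})^{-1/(d-2)}\big\}.$$
This holds for both separated and overlapping clusters. The optimal learner counts the boundaries below a point by estimating the quadratic variation of the density in a cone.

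## 1 Introduction

Semi-supervised learning (SSL) under the cluster assumption uses unlabeled data to find the sets on which the target function is smooth. Singh, Nowak and Zhu [1] gave a finite sample theory of this idea. They showed that when the margin $|\gamma|$ exceeds $m^{-1/d}$ by a logarithmic factor and $m$ is large enough, SSL matches a clairvoyant learner that knows these decision sets. For smaller margins they concluded that the sets cannot be discerned and that SSL brings no gain. Later discussions use the same threshold [2].

The negative conclusion is plausible, since a gap narrower than $m^{-1/d}$ is thinner than the holes that occur by chance throughout the sample. However, the lower bounds in [1] concern only supervised learners. In this paper we determine what an arbitrary semi-supervised learner can achieve in this range.

A rough calculation suggests the answer. Divide the domain into cells of side $|\gamma|$, each containing about $\lambda=m|\gamma|^d\ll1$ points on average. A cube with $N$ cells on a side has $N^d$ cells, and a boundary crosses about $N^{d-1}$ of them. A statistic built from close pairs of points therefore has signal $\lambda^2N^{d-1}$ and noise $\lambda N^{d/2}$. The ratio grows with $N$ exactly when $d\ge3$, and reaches one at the length
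$$N|\gamma|=(m^2|\gamma|^{d+2})^{-1/(d-2)}.$$

Two obstacles separate this calculation from a theorem. First, detecting boundaries is not enough. A decision set may be pinched to width $|\gamma|$ around each of many pockets, and the learner must decide which pockets belong together. We do this by counting boundaries without resolving them individually. Second, a thin gap removes mass, which is easier to detect than a pair correlation. For the lower bound we construct random Lipschitz boundaries whose effect on the mean density cancels, up to a negligible error.

The closest lower bounds we know are due to Arias-Castro [3]. He showed that error-free clustering needs separation of the order of the spacing. In dimensions one and two he also obtained a non-negligible error rate, and he reported being unable to do so in higher dimensions. Optimal separation results for cluster trees and level sets [4, 5] concern recovery of connectivity, rather than average prediction error. Efimov, Adamyan and Spokoiny [6] detect shallow gaps through their missing mass.

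Our methods borrow from work on detecting hidden paths. Weights spreading from an apex and unpredictable priors appear in [7], the latter building on [8]. Quadratic statistics are used in [9]. We know of no earlier guarantee for SSL in this model below the spacing.

Section 2 describes the model, Section 3 the procedure for learning decision sets, and Section 4 the minimax rates. Section 5 concludes, and Section 6 contains the proofs.

## 2 Model distributions under the cluster assumption

Write $x=(\tilde x,x_d)\in[0,1]^d$. Following [1], the marginal density is a mixture $p=\sum_k a_kp_k$ of at most $K$ components, with $a_k\ge a>0$. The class $\mathcal P_{XY}(\gamma)$ is defined by the following conditions.

1. The density $p_k$ is supported on $C_k=\{x:g_k^{(1)}(\tilde x)\le x_d\le g_k^{(2)}(\tilde x)\}$. The boundary functions are $L$-Lipschitz, with values in $[0,1]$.
2. On $C_k$ we have $0<b\le p_k\le B$, and $p_k$ agrees with a function on the cube of Hölder-$\alpha_1$ norm at most $\kappa_1$.
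3. The labels satisfy $|Y|\le1$. The regression function $f_k$ of component $k$ agrees on $C_k$ with a function on the cube of Hölder-$\alpha$ norm at most $\kappa_2$.
4. Any two boundary functions differ by at least $|\gamma|$ at every $\tilde x$. If $\gamma>0$, the sets $C_k$ are disjoint. If $\gamma<0$, some of them overlap, and we assume $\alpha\le\alpha_1$.

The displayed definition of the margin in [1] uses a sup-norm. Condition 4 is the minimal-width reading, which is the one that paper describes in words and uses in its proofs.

Sort the boundary functions as $g_1<g_2<\cdots$. Their graphs cut $[0,1]^{d-1}\times\mathbb R$ into at most $2K+1$ *slabs*, and we set $p=0$ outside the cube. Each decision set of [1] is a union of slabs. Let $\delta(x)=\min_i|x_d-g_i(\tilde x)|$.

Given $n$ labeled and $m$ unlabeled examples, and with $f^*(x)=\mathbb E[Y|X=x]$, the minimax risk is
$$\mathfrak R(n,m,\gamma)=\inf_{\hat f}\sup_{\mathcal P_{XY}(\gamma)}\mathbb E\big[(\hat f(X)-f^*(X))^2\big].$$
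Learners may use the parameters of the class, including $\gamma$. Constants $c,C$ never depend on $n,m,\gamma$. We write
$$\beta=\min(\alpha_1,1),\qquad r_n=n^{-2\alpha/(2\alpha+d)},\qquad \rho_q=|\gamma|\,(m|\gamma|^d)^{-q/(d-2)}\quad(d\ge3).$$
If $|\gamma|\le m^{-1/d}$ and $q\ge1$, then $\rho_q\ge m^{-1/d}\ge|\gamma|$.

## 3 Learning decision sets by counting boundaries

When $x$ crosses $g_i$ upward, the density jumps by $J_i(\tilde x)=\pm a_kp_k(\tilde x,g_i(\tilde x))$, where $k$ is the component that has this boundary. Fix an even integer $q$ with $q\beta>1$. When $\alpha_1>1/2$ we take $q=2$. Define
$$V(x)=\sum_{i:\,g_i(\tilde x)\le x_d}J_i(\tilde x)^q,\qquad \tau=(ab)^q/10.$$
The function $V$ is Hölder continuous on each slab and increases by at least $10\tau$ at every boundary. It therefore distinguishes slabs even when they have the same density. We estimate it in three steps, using a small constant $\varepsilon>0$.

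1) *Density increments.* Split off $3q$ independent subsamples, each of Poisson size with mean $m'=m/(6q)$. Put $\ell=|\gamma|/2$ and $h=\varepsilon\ell$. For a subsample with counting measure $\Pi$, let
$$Z(z)=\frac{\Pi(z+\ell e_d+[0,h]^d)-\Pi(z+[0,h]^d)}{m'h^d}.$$

2) *Variation in a cone.* Suppose $\tilde x\in[0,1/2]^{d-1}$; otherwise reflect the horizontal coordinates as needed. Using $q$ of the subsamples, set
$$W_s(x)=\frac1\ell\int_{[0,1]^{d-1}}\int_s^4\ \prod_{j=1}^qZ_j\big(x+u(\varepsilon v,-1)\big)\,du\,dv .$$
Let $\overline W_s(x)$ be the median of the three independent copies.

3) *Choice of scale.* In the manner of Lepski [10], take the largest $s\in\{\rho_q,2\rho_q,4\rho_q,\dots\}\cap(0,1]$ such that
$$\overline W_s(x+2se_d)-\overline W_s(x)\le2\tau .$$
Let $\hat V(x)$ be $\overline W_s(x)$ clipped to $[0,2KB^q]$. If no scale qualifies, or the subsamples require more than $m$ points, put $\hat V(x)=0$.

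Finally, divide $[0,1]^{d-1}$ into a fixed number of cubes, so small that every partial sum $\sum_{i\le j}J_i^q$ varies by at most $\tau$ on each. Two points belong to the same *empirical decision set* if they lie over the same cube and have the same value of $\lfloor\hat V/\tau\rfloor$. The number of these sets is bounded by a constant.

**Lemma 1.** *Let $d\ge3$, $0<|\gamma|\le m^{-1/d}$ and $\rho_q\le1$. For every distribution in $\mathcal P_{XY}(\gamma)$ there is a random set $\mathcal B$, with $\mathbb E\,\mathrm{vol}(\mathcal B)\le C\rho_q$, such that each empirical decision set lies in a single slab once $\mathcal B$ is removed.*

The proof is in Section 6.1.

## 4 SSL performance below the sample spacing

Fitting a smooth function on each empirical decision set gives the upper bound.

**Theorem 1.** *Let $d\ge3$ and $0<|\gamma|\le m^{-1/d}$. For every fixed even $q$ with $q\beta>1$,*
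$$\mathfrak R(n,m,\gamma)\le C\big(r_n+\min\{n^{-1/d},\rho_q\}\big).$$

For lower bounds we need a sufficiently rich class and a mild limit on $m$.

**Condition (A).** $K\ge3$ and $b\le1$. The constant $a$ is small enough, and $B,\kappa_1$ are large enough, in terms of $d$ and $L$. For a large enough constant $n_0$, the sample sizes satisfy $n_0\le n\le m\le\exp(n^{1/(3d)})$.

**Theorem 2.** *Under (A) there are $c_0,c>0$ such that the following hold for either sign of $\gamma$ and every $\alpha_1>0$.*

*(i) If $d\ge3$ and $0<|\gamma|\le c_0m^{-1/d}$, then $\mathfrak R(n,m,\gamma)\ge c\,(r_n+\min\{n^{-1/d},\rho_2\})$.*

*(ii) If $d=2$ and $0<|\gamma|\le c_0m^{-1/2}(\log m)^{-3/4}$, then $\mathfrak R(n,m,\gamma)\ge c\,(r_n+n^{-1/2})$.*

Together these give our main result.

**Corollary 1.** *Under (A), if $d\ge3$, $\alpha_1>1/2$ and $0<|\gamma|\le c_0m^{-1/d}$, then*
$$\mathfrak R(n,m,\gamma)\asymp n^{-2\alpha/(2\alpha+d)}+\min\big\{n^{-1/d},\,(m^2|\gamma|^{d+2})^{-1/(d-2)}\big\}.$$

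The supervised rate in this range is $r_n+n^{-1/d}$ (see [1] and Section 6.2), so a gain is possible only when $r_n\ll n^{-1/d}$. Table 1 describes that case in terms of
$$\gamma_1=m^{-\frac2{d+2}}\,n^{\frac{d-2}{d(d+2)}},\qquad \gamma_2=m^{-\frac2{d+2}}\,r_n^{-\frac{d-2}{d+2}}.$$

| Margin range | SSL minimax rate | Supervised rate | SSL helps |
|---|---|---|---|
| $\lvert\gamma\rvert\ge\gamma_2$ | $r_n$ | $n^{-1/d}$ | Yes |
| $\gamma_1\ll\lvert\gamma\rvert<\gamma_2$ | $(m^2\lvert\gamma\rvert^{d+2})^{-1/(d-2)}$ | $n^{-1/d}$ | Yes |
| $\lvert\gamma\rvert\lesssim\gamma_1$ | $n^{-1/d}$ | $n^{-1/d}$ | No |

Table 1: Rates under the hypotheses of Corollary 1. All three rows lie within the single row of [1, Table 1] that reports no gain for margins below the spacing.

For example, take $d=3$, $\alpha=\alpha_1=1$ and $m=n^7$. The spacing is $n^{-7/3}$, yet the clairvoyant rate $n^{-2/5}$ is attained down to margin $n^{-68/25}$.

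The supervised lower bound in [1] uses two uniform clusters facing each other. That configuration is strictly easier for SSL, and has its own exponent. Let $\mathcal P^\circ(\gamma)\subset\mathcal P_{XY}(\gamma)$ consist of the mixtures of two uniform densities on $\{x_d\le g(\tilde x)\}$ and $\{x_d\ge g'(\tilde x)\}$, where $g,g'$ take values in $[1/4,3/4]$.

**Theorem 3.** *Under (A), if $d\ge3$ and $0<|\gamma|\le c_0m^{-1/d}$, the minimax risk over $\mathcal P^\circ(\gamma)$ is of order*
$$r_n+\min\big\{n^{-1/d},\,(m\gamma^2)^{-1/(d-2)}\big\}.$$

## 5 Concluding remarks

For $d\ge3$, a boundary has enough area to be located even when no individual hole in the sample reveals it. In the setting of Corollary 1, reducing the boundary error to $t\gg|\gamma|$ takes about $|\gamma|^{-(d+2)/2}t^{-(d-2)/2}$ unlabeled points. Linking nearby points takes at least $|\gamma|^{-d}$.

Some cases remain open. For $\alpha_1\le1/2$, Theorem 1 still gives gains polynomially below the spacing, but it does not match Theorem 2. For $K=2$ we have the sharp rate only on $\mathcal P^\circ(\gamma)$. We have not addressed adaptation to $\gamma$ or the computational cost of the regression step.

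## 6 Proofs

### 6.1 Proof of Lemma 1

We may assume that $m$ is large, since otherwise $\rho_q\ge c$ and we can take $\mathcal B=[0,1]^d$. The subsamples require more than $m$ points with probability at most $2/m\le2\rho_q$. We may therefore analyze them as independent Poisson processes of intensity $m'p$. Throughout, $x_d\le3$ and $2\ell\le\rho_q\le s\le1$.

**1) Mean.** Let $\Delta(z)=\mathbb EZ(z)$, the difference between the averages of $p$ over the two small cubes. The product in $W_s$ has mean $\Delta^q$. Fix $v$ and put
$$\phi_i(u)=x_d-u-g_i(\tilde x+u\varepsilon v),\qquad I_i=\{u\in[s,4]:-\ell\le\phi_i(u)\le0\}.$$
Take $\varepsilon$ so small that $\varepsilon\le1/10$ and $\varepsilon_1:=(1+L\sqrt d)\varepsilon\le1/4$. The slope of $\phi_i$ is within $\varepsilon_1$ of $-1$, and $\phi_i-\phi_{i+1}\ge2\ell$. Hence the $I_i$ are disjoint, with $|I_i|\le(1+2\varepsilon_1)\ell$.

Consider $z=x+u(\varepsilon v,-1)$. Points of the lower cube have height above $g_i$ within $\varepsilon_1\ell$ of $\phi_i(u)$. For the upper cube the height is within $\varepsilon_1\ell$ of $\phi_i(u)+\ell$. Outside a set of $u$ of measure $C\varepsilon\ell$, one of two cases therefore holds.

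- If $u\in I_i$, the cubes lie in the two slabs adjacent to $g_i$, and $\Delta=J_i(\tilde x)+O(\varepsilon^\beta+\ell^\beta)$.
- If $u$ is in no $I_i$, the cubes lie in one slab, and $\Delta=O(\ell^\beta)$.

Since $|\Delta|\le B$ always,
$$\frac1\ell\int_s^4\Delta^q\,du=\sum_i\frac{|I_i|}{\ell}J_i(\tilde x)^q+O(\varepsilon^\beta+\ell^\beta+\ell^{q\beta-1}).$$
If $g_i(\tilde x)>x_d$, then $\phi_i(s)<-3s/4<-\ell$, so $I_i$ is empty. If $g_i(\tilde x)\le x_d-2s$, then $\phi_i(s)>0$ and $\phi_i(4)\le-1$, so $|I_i|\ge(1-\varepsilon_1)\ell$. Fix $\varepsilon$ small and use $\ell\le m^{-1/d}$ and $q\beta>1$. Averaging over $v$ gives
$$V(x-2se_d)-\tau/2\le\mathbb EW_s(x)\le V(x)+\tau/2. \tag{1}$$

**2) Variance.** Changing variables gives $W_s(x)=\ell^{-1}\int\psi(z)\prod_jZ_j(z)\,dz$. Here $\psi(z)=(\varepsilon(x_d-z_d))^{-(d-1)}$ on the truncated cone, and $\psi=0$ elsewhere. Since $d\ge3$,
$$\int\psi^2\le C\int_s^\infty u^{-(d-1)}du\le Cs^{-(d-2)}.$$
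Because $m|\gamma|^d\le1$, we have $\mathbb EZ(z)^2\le C/(m|\gamma|^d)$. The products at $z$ and $z'$ are independent when $\|z-z'\|_\infty>2\ell$. Using $2\psi(z)\psi(z')\le\psi(z)^2+\psi(z')^2$, we obtain
$$\operatorname{var}W_s(x)\le C\ell^{d-2}(m|\gamma|^d)^{-q}s^{-(d-2)}\le C(\rho_q/s)^{d-2}.$$
The median deviates only if two of the three copies do. By Chebyshev's inequality,
$$P\big(|\overline W_s(x)-\mathbb EW_s(x)|>\tau/2\big)\le C(\rho_q/s)^2. \tag{2}$$

**3) Choice of scale.** Let $x\in[0,1]^d$ have $\delta(x)>2\rho_q$, and let $s_x$ be the largest scale with $2s_x<\delta(x)$. Sum (2) over all scales $s\ge s_x$, at both $x$ and $x+2se_d$. With probability at least $1-C(\rho_q/\delta(x))^2$, none of these deviations occurs.

On this event $s_x$ qualifies by (1), because $V(x\pm2s_xe_d)=V(x)$. The selected scale $s$ is therefore at least $s_x$, and
$$V(x)+\tau\ \ge\ \overline W_s(x)\ \ge\ \overline W_s(x+2se_d)-2\tau\ \ge\ V(x)-3\tau .$$
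Let $\mathcal B$ consist of the boundaries and the points where $|\hat V-V|>3\tau$. Integrating $\min\{1,C(\rho_q/\delta(x))^2\}$ along vertical lines gives $\mathbb E\,\mathrm{vol}(\mathcal B)\le C\rho_q$.

Two points outside $\mathcal B$ in the same empirical decision set have values of $V$ within $7\tau$. If they lay in different slabs, these values would differ by at least $10\tau-\tau$. ∎

### 6.2 Proof of Theorem 1

We use two standard facts. First, a Hölder-$\alpha$ ball on $[0,1]^d$ has a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/\alpha}$ [11]. Second, least squares over a finite class $\mathcal G$ of $[-1,1]$-valued functions satisfies
$$\mathbb E\|\hat f-f^*\|_{L^2(p)}^2\le C\Big(\min_{f\in\mathcal G}\|f-f^*\|^2_{L^2(p)}+\frac{1+\log|\mathcal G|}{n}\Big). \tag{3}$$
This follows from Bernstein's inequality and a union bound, since the excess loss is bounded and its second moment is at most $16$ times its mean.

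On each slab of positive density, $f^*$ agrees with a member of a fixed Hölder-$\alpha$ ball on the cube. For $\gamma>0$ this is assumed. For $\gamma<0$, $f^*$ is the ratio $\sum a_kp_kf_k/\sum a_kp_k$ over the components present. Extend each function to the cube, and compose the denominator with a smooth map that is at least $ab/2$ and equals the identity on $[ab,\infty)$.

Let $\mathcal F$ be a $\sqrt{r_n}$-net of this ball, clipped to $[-1,1]$. Then $\log|\mathcal F|\le Cnr_n$.

If $\rho_q\le n^{-1/d}$, let $\mathcal G$ consist of the functions that equal a member of $\mathcal F$ on each empirical decision set. By Lemma 1, the minimum in (3) is at most $r_n+4B\,\mathrm{vol}(\mathcal B)$. Applying (3) conditionally on these sets gives risk $C(r_n+\rho_q)$.

Otherwise, ignore the unlabeled data. Choose at most $2K$ graphs from an $n^{-1/d}$-net of the $L$-Lipschitz functions, and partition the cube by the number of graphs below a point. Let $\mathcal G$ contain the functions that equal a member of $\mathcal F$ on each part of some such partition. The approximation error is $C(r_n+n^{-1/d})$, and $\log|\mathcal G|\le C(nr_n+n^{(d-1)/d})$. So (3) gives risk $C(r_n+n^{-1/d})$. ∎

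### 6.3 Proof of Theorem 2

We first prove the boundary term, and return to $r_n$ at the end. The class grows as $|\gamma|$ decreases, and the claimed boundary term already equals $n^{-1/d}$ at $|\gamma|=1/m$. So assume $|\gamma|\ge1/m$.

We use a large constant $\Lambda\ge4$, depending on $d$ and $L$, and then a small constant $\eta$. The constant $c_0$ is chosen after both. Until the final step, $c$ and $C$ do not depend on $\eta$ or $c_0$. Set
$$w=8|\gamma|,\qquad H=\frac1{\Lambda w}\le m,\qquad\lambda=16m\Lambda^{d-1}w^d,$$
and use the coordinates $z=H\tilde x\in[0,H]^{d-1}$ and $y=(x_d-1/2)/w$.

Let $E_N=N^{d-2}$ for $d\ge3$, and $E_N=\log^3N$ for $d=2$. Let $N$ be the largest power of two such that
$$\lambda^2E_N\le\eta^2,\qquad t:=N/H\le\eta n^{-1/d}. \tag{4}$$
Taking $c_0$ small makes $N$ larger than any prescribed constant. For $d\ge3$ we have $t\ge c(\eta)\min\{n^{-1/d},\rho_2\}$. For $d=2$ the first constraint holds for all $N\le m$, so $t\ge\eta n^{-1/2}/2$.

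Put $R=2d\log N$. From (4) and (A),
$$\lambda R^{d-1}\le C\eta,\qquad \log^3N\le n^{1/d}\le H/N. \tag{5}$$
Within $[0,H]^{d-1}$, let $A=\{z_1<H/2\}$ and $A_0=\{z_1<H/2-2R\}$.

We will twice use the following consequence of Hölder's inequality. If random variables $X_Q$ can be split into $k$ families, each consisting of independent variables, then
$$\mathbb E\exp\Big(\sum_QX_Q\Big)\le\prod_Q\big(\mathbb Ee^{kX_Q}\big)^{1/k}. \tag{6}$$

**1) A fine-scale field.** This field will cancel the effect of the boundaries on the mean density. Let $F(y)=1/(1+e^{-y})$ be the logistic distribution function.

**Lemma 2.** *There is a random $2$-Lipschitz function $U$ on $\mathbb R^{d-1}$, with $|U|\le2R$, such that:*

*(a) the law of $U(z)$ is within total variation $CN^{-d}$ of the logistic law, and $P(|U(z)|>u)\le Ce^{-cu}$;*

*(b) the restrictions of $U$ to sets at mutual distances above $4R$ are independent;*

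*(c) the law of $(U(z),U(z'))$ is within total variation $Ce^{-c\|z-z'\|}$ of the product of its marginals.*

*Proof.* We use the Poisson construction of max-stable fields [12]. Let $(\zeta,\sigma)$ range over a Poisson process on $\mathbb R^{d-1}\times\mathbb R$ with intensity $e^{-\sigma}d\zeta\,d\sigma$. Define
$$M(z)=\sup\,(\sigma-\|z-\zeta\|),\qquad M_R(z)=\max\Big\{-R,\ \sup_{\sigma\le R}(\sigma-\|z-\zeta\|)\Big\}.$$
Then $P(M(z)\le u)=\exp(-c_de^{-u})$, where $c_d=\int e^{-\|\zeta\|}d\zeta$. This is a Gumbel law, so the difference of two independent copies of $M(z)$ is logistic.

Let $U$ be the difference of two independent copies of $M_R$. The field $M_R$ is $1$-Lipschitz and bounded by $R$, and $M_R(z)$ depends only on points with $\|\zeta-z\|\le2R$. This gives (b).

Let $\Omega_u$ be the event that some point has $\|\zeta-z\|\le1$ and $1-u\le\sigma\le0$. Then $P(\Omega_u^c)\le Ce^{-u}$, and $M_R(z)\ge-u$ on $\Omega_u$. With the Gumbel upper tail, this proves the tail bound in (a). On $\Omega_{R/2}$, the values $M_R(z)$ and $M(z)$ differ only if some point has $\sigma>R$ and $\|\zeta-z\|\le2\sigma$. The expected number of such points is at most $Ce^{-R/2}=CN^{-d}$. This completes (a).

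For $r\ge1$, delete all points with $\|\zeta-z\|>r$. On $\Omega_{r/2}$, this changes $M_R(z)$ only if a deleted point has $\sigma>\|\zeta-z\|-r/2$. The expected number of those is at most $Ce^{-r/4}$. Doing this at both $z$ and $z'$, with $r=\|z-z'\|/3$, gives independent variables and proves (c). □

**2) A coarse-scale field.** This field will make the position of the boundaries unpredictable. The multiscale sum is in the spirit of [7, 8]. The moment calculation follows Berman's method of local nondeterminism [13].

For a dyadic cube $Q\subset\mathbb R^{d-1}$ of side $2^j$, define the bump $\varphi_Q(z)=(1-2^{-j}\operatorname{dist}_\infty(z,Q))_+$.

**Lemma 3.** *There is a random function $G$ on $[0,H]^{d-1}$ that vanishes off $A_0$, is $C(d)$-Lipschitz, and satisfies $|G|\le C(d)N$, with the following property. For each $c_1>0$ there are $c,C$ such that, for every fixed measurable $g$ and $0\le\mu\le c/E_N$,*
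$$\mathbb E\exp\Big(\mu\int_Ae^{-c_1|G(z)-g(z)|}dz\Big)\le\exp\big(C\mu H^{d-1}/N\big).$$

*Proof.* For $0\le j\le\log_2N$, put $s_j=2^j/(1+\log_2N-j)^2$. Let
$$G=\sum_js_j\sum_Q\xi_Q\varphi_Q.$$
The inner sum runs over the dyadic cubes of side $2^j$ whose bumps vanish on $\{z_1\ge H/2-2R\}$. The $\xi_Q$ are independent and uniform on $[-1,1]$. The bumps at each level have bounded overlap, so the deterministic claims hold.

Define $\theta(r)=1$ for $r<2$, and $\theta(r)=1/s_j$ for $2^{j+1}\le r<2^{j+2}$. Let $r_0(z)=\min\{2N,(H/2-2R-z_1)_+\}$. Summing over dyadic shells and using (5),
$$\int_{\|z\|_\infty\le N}\theta(\|z\|_\infty)\,dz\le CE_N,\qquad \int_A\theta(r_0)\le CH^{d-2}\Big(\log^3N+\frac HN\Big)\le \frac{CH^{d-1}}N. \tag{7}$$

Fix a dyadic cube $Q$ of side $N$. Put $X_Q=\int_{Q\cap A}e^{-c_1|G-g|}$ and $\Theta_Q=\int_{Q\cap A}\theta(r_0)$. For points $z^1,\dots,z^k\in Q\cap A$, let $u_i$ be the minimum of $r_0(z^i)$ and the distances $\|z^i-z^l\|_\infty$, $l<i$.

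Suppose $2^{j+1}\le u_k<2^{j+2}$. The bump of the level-$j$ cube containing $z^k$ then occurs in $G$, equals one at $z^k$, and vanishes at the earlier points. Integrating out its coefficient bounds the $k$-th factor below by $C/s_j$ and leaves the other factors unchanged. If $u_k<2$, bound that factor by one. By induction,
$$\mathbb E\prod_{i\le k}e^{-c_1|G(z^i)-g(z^i)|}\le\prod_{i\le k}C\theta(u_i).$$
Integrate over $z^k,\dots,z^1$ in turn. The first bound in (7) gives $\mathbb EX_Q^k\le C^k\prod_{i=0}^{k-1}(\Theta_Q+iE_N)$. By the binomial series, when $C\mu E_N\le1/2$,
$$\mathbb Ee^{\mu X_Q}\le(1-C\mu E_N)^{-\Theta_Q/E_N}\le e^{2C\mu\Theta_Q}.$$
The $X_Q$ split into $5^{d-1}$ families of independent variables. Now apply (6) and the second bound in (7). □

**3) The distributions.** For $|e|\le1/2$, define $S_e$ by $F(S_e(y))=F(y)+eF(y)(1-F(y))$. That is,
$$S_e(y)=y+\log\frac{1+e(1-F(y))}{1-eF(y)}.$$
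Differentiation gives $1\le\partial_yS_e\le9/8$ and $2/3\le\partial_eS_e\le2$. Hence $T_e=S_e^{-1}$ is $1$-Lipschitz, with $-2\le\partial_eT_e\le-1/2$ and $|T_e(u)-u|\le1$. Choose jumps $J_i$ and parameters $e_i$ as follows:
$$\begin{aligned}\gamma>0:&\quad (J_i)=(-1,2,-2,1),&&(e_i)=(\tfrac12,\tfrac14,-\tfrac14,-\tfrac12),\\ \gamma<0:&\quad (J_i)=(\tfrac12,-1,\tfrac12),&&(e_i)=(\tfrac12,0,-\tfrac12).\end{aligned}$$
In both cases $\sum J_i=\sum J_ie_i=0$. So for a logistic variable $U^*$,
$$\sum_iJ_i\,P(T_{e_i}(U^*)\le y)=0\quad\text{for every }y. \tag{8}$$

Take $U$ and $G$ independent, and choose $C_*=C_*(d)$ with $|G|+2R+1\le C_*N$. Let $\bar U$ be $U$ clipped at $\pm(H/2-z_1)_+$. It is $2$-Lipschitz, equals $U$ on $A_0$, and vanishes off $A$.

Choose $k_0\ge ct^{-(d-1)}$ dyadic cubes $Q_j$ of side $N$ whose bumps have disjoint supports in $[0,H/4]^{d-1}$. For $\omega\in\{0,1\}^{k_0}$, put $\Phi_\omega=3C_*N\sum_j\omega_j\varphi_{Q_j}$ and
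$$y_i(z)=\Phi_\omega(z)+G(z)+T_{e_i}(\bar U(z))+\mathbf 1_{\{i\ge3\}}(z_1-H/2)_+ .$$
The last term gives the middle component a volume bounded below when $\gamma>0$. The three components are as follows, where "bottom" and "top" are the faces of the cube.

| | $C_1$ | $C_2$ | $C_3$ | Weights |
|---|---|---|---|---|
| $\gamma>0$ | bottom to $y_1$ | $y_2$ to $y_3$ | $y_4$ to top | $1,\,2,\,1$ |
| $\gamma<0$ | bottom to $y_2$ | $y_1$ to $\{x_d=7/8\}$ | $y_3$ to top | $1,\,\frac12,\,\frac12$ |

Let $\nu$ be the weighted sum of their indicators, and let $p=\nu/\int\nu\,dx$. Then
$$\nu=\nu_0+\sum_iJ_i\mathbf 1_{\{y\ge y_i(z)\}},$$
where $\nu_0=1$ if $\gamma>0$, and $\nu_0=1-\frac12\mathbf 1_{\{x_d>7/8\}}$ if $\gamma<0$.

Set $f_1=\theta_0:=\min(\kappa_2,1/6)$ and $f_2=f_3=0$. In component $k$, let $Y$ have density $u\mapsto(1+3f_ku)/2$ on $[-1,1]$.

We check that these distributions lie in $\mathcal P_{XY}(\gamma)$. Since $y_{i+1}-y_i\ge1/8$, consecutive inner boundaries are at least $|\gamma|$ apart in the original coordinates. Their Lipschitz constants are $C(d)/\Lambda\le L$. For small $\eta$ they lie in $[1/4,3/4]$. Each component is uniform and has volume at least $1/(8\Lambda)$, and $1/2\le\int\nu\,dx\le2$. Condition (A) covers the remaining requirements.

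**4) Information in the design points.** Let $P_\omega$ be the law of a Poisson process of intensity $16m\nu\,dx=\lambda\nu\,dz\,dy$, averaged over $U$ and $G$. Let $\bar P$ be the Poisson law with intensity $\lambda\bar\nu\,dz\,dy$, where $\bar\nu=\nu_0$ for $z\in A_0$ and $\bar\nu=\mathbb E\nu$ otherwise. This does not depend on $\omega$. We claim that
$$\mathrm{KL}(P_\omega\|\bar P)\le C\eta\,t^{-(d-1)}. \tag{9}$$

First we show that $\bar\nu\ge c$ wherever $\nu$ can be positive. Only the case $\gamma>0$, $z\in A\setminus A_0$ needs an argument. For fixed $y$, the values of $\bar U(z)$ that give $\nu>0$ form two half-lines at distance at most $2$, together with an interval of length at least $1/3$ between them. Let $u=H/2-z_1$ be the clipping level.

- If $u>1$, one of the events $\{U(z)>1\}$ and $\{U(z)<-1\}$ forces $\nu>0$.
- If $u\le1$ and this set of values meets $[-u,u]$, then it contains $u$ or $-u$, or its middle interval lies inside $[-u,u]$.

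In each case Lemma 2(a) gives $P(\nu\ge1)\ge c$, as required.

Let $\nu'$ be built from independent copies $U',G'$ and the same $\omega$. The formula for Poisson likelihood ratios gives, with $0/0=0$,
$$\int\Big(\frac{dP_\omega}{d\bar P}\Big)^2d\bar P=\mathbb E\exp\Big(\lambda\int_A\chi(z)\,dz\Big),\qquad \chi(z)=\int\frac{(\nu-\bar\nu)(\nu'-\bar\nu)}{\bar\nu}\,dy. \tag{10}$$
Here we used that $\nu=\bar\nu$ off $A$. On $A$, the difference $\nu-\nu_0$ is bounded and vanishes unless $|y-\Phi_\omega-G-\bar U|\le1$. Hence $\int|\nu-\bar\nu|\,dy\le C$ and $|\chi|\le C$.

Condition on $G,G'$. Write $\mathbb E_*$ for the conditional expectation, and put $\Gamma=G-G'$. For $z,z'\in A$,
$$|\mathbb E_*\chi(z)|\le CN^{-d},\qquad|\operatorname{cov}_*(\chi(z),\chi(z'))|\le Ce^{-c|\Gamma(z)|}e^{-c\|z-z'\|}. \tag{11}$$

For the first bound, the conditional mean of the integrand in (10) factorizes. It is zero off $A_0$. On $A_0$, (8) and Lemma 2(a) give $\sup_y|\mathbb E_*\nu-\nu_0|\le CN^{-d}$, and the other factor has bounded $L^1(dy)$ norm.

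For the second bound, note that on $A_0$ we have $\chi=0$ unless $|\Gamma|\le2+|U|+|U'|$, while off $A_0$ we have $\Gamma=0$. Thus $\mathbb E_*\chi(z)^2\le Ce^{-c|\Gamma(z)|}$, and Cauchy–Schwarz bounds the covariance by $Ce^{-c|\Gamma(z)|/2}$. Lemma 2(c) also bounds it by $Ce^{-c\|z-z'\|}$. The geometric mean of the two bounds gives (11).

Now cut $A$ by a grid of side $R$, and put $X_Q=\lambda\int_Q(\chi-\mathbb E_*\chi)$ for each cell $Q$. By (5), $|X_Q|\le C\eta$. By Lemma 2(b), these variables split into $6^{d-1}$ families of conditionally independent variables. Apply (6), the inequality $e^u\le1+u+u^2$ for $|u|\le1$, and (11):
$$\mathbb E_*\exp\Big(\lambda\int_A\chi\Big)\le\exp\Big(C\lambda H^{d-1}N^{-d}+C\lambda^2\int_Ae^{-c|\Gamma|}\Big).$$
By (4), Lemma 3 applies with $g=G'$ and $\mu=C\lambda^2$. The logarithm of (10) is therefore at most
$$C\lambda H^{d-1}N^{-d}+C\lambda^2H^{d-1}/N\le C(\lambda+\lambda^2N^{d-2})\,t^{-(d-1)}\le C\eta\,t^{-(d-1)}.$$
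By Jensen's inequality this logarithm bounds the divergence, which proves (9).

**5) Reduction to testing.** Draw $\omega$ uniformly. Observe the Poisson process in random order, with labels on its first $n$ points (or on all of them, if there are fewer). Its mean size is at least $8m$, so it has at least $m+n$ points with probability at least $1-1/m$. Given $\nu$ and this event, the first $m+n$ points are a sample for the original problem.

Outside a strip $|x_d-1/2|\le Ct$, the conditional law of a label does not depend on $(\omega,G,U)$. The strip has probability at most $Ct$, and all label densities lie in $[1/4,3/4]$. The labels therefore add at most $Cnt$ to the mutual information. By (9) and (4), for small $\eta$,
$$I(\omega;\text{data})\le C\eta t^{-(d-1)}+Cnt\le C\eta t^{-(d-1)}\le k_0/10 .$$
The bits of $\omega$ are independent. Fano's inequality for each bit, with concavity of the binary entropy, shows that every estimator of $\omega$ has expected Hamming error at least $k_0/4$.

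The box $Q_j\times(C_*N,2C_*N)$ has volume at least $ct^d$ in the original coordinates. On it, $p\ge1/2$ and $f^*=\theta_0\omega_j$. Given a learner $\hat f$, estimate $\omega_j$ according to which of $0$ and $\theta_0$ is closer to $\hat f$ in $L^2$ of this box. Each wrong bit costs at least $ct^d$ in squared error. Therefore
$$\mathfrak R(n,m,\gamma)\ge ct^dk_0(1/4-1/m)\ge ct,$$
which is the boundary term in both (i) and (ii).

Finally, fix one of the marginals above and let $f_1$ range over a small Hölder-$\alpha$ ball. The unlabeled data are then uninformative. The set $C_1$ contains a fixed box that meets no other component, and the divergence between label laws is at most $C(f_1-f_1')^2$. The classical lower bound for Hölder regression [14] gives $\mathfrak R\ge cr_n$. ∎

### 6.4 Proof of Theorem 3

Note that $(m\gamma^2)^{-1/(d-2)}=\rho_1$.

**Lower bound.** In Section 6.3, replace the first constraint in (4) by $\lambda N^{d-2}\le\eta$. Then $t\ge c(\eta)\min\{n^{-1/d},\rho_1\}$, and (5) still holds. Use two components of weight one, with inner boundaries $\Phi_\omega+G$ and $\Phi_\omega+G+1$. Between these boundaries $\nu$ equals $0$ or $2$, according to the sign of $\gamma$. Elsewhere $\nu=1$.

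Take $\bar\nu=1$ over $A$ and $\bar\nu=\nu$ off $A$. In (10) we now have $0\le\chi\le\mathbf 1_{\{|\Gamma|\le1\}}\le3e^{-|\Gamma|}$. Lemma 3 with $\mu=3\lambda$ gives (9), and Step 5 is unchanged.

**Upper bound.** We may assume that $\rho_1$ is below a small constant. By Section 6.2, it suffices to identify the slab of each $x$ with error probability at most $C(\rho_1/\delta(x))^2$.

Fix $x$ and a scale $|\gamma|\le s\le1/200$. Take a base cube of side $\varepsilon s$ containing $\tilde x$, with $\varepsilon$ so small that the boundaries vary by at most $s$ over it. Let $\pi_j$ be the average of $p$ over the box with this base and heights $[js,(j+1)s]$. Let $y_-<y_+$ be the heights of the two inner boundaries at $\tilde x$. For boxes inside the cube, $\pi_{j+1}\ne\pi_j$ implies that $js$ is within $3s$ of $y_-$ or $y_+$.

Conversely, for each $y\in\{y_-,y_+\}$ there is a $j$ with
$$|js-y|\le7s,\qquad|\pi_{j+1}-\pi_j|\ge c_2|\gamma|/s, \tag{12}$$
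where $c_2>0$ is a constant. To see this, consider the boxes whose heights lie in $[y-7s,y+7s]$.

- If $y_+-y_-\ge4s$, one box lies in the middle slab and one in an outer slab. Their averages differ by at least $ab$.
- Otherwise, the boxes cover the middle slab over the base, and the two end boxes lie in the outer slabs. If $\gamma>0$, the mean of the $\pi_j$ is below the larger end value by at least $ab|\gamma|/(14s)$. If $\gamma<0$, it exceeds the smaller end value by at least that amount.

There are at most $14$ boxes, so (12) follows.

Call $j$ *marked* if the empirical version of $|\pi_{j+1}-\pi_j|$ exceeds $c_2|\gamma|/(2s)$. At $s=1/200$, let $\hat y_s$ be the lowest marked height $js$ in $[1/8,7/8]$. Halve $s$ repeatedly, each time taking the lowest marked height within $21s$ of $\hat y_{2s}$. Stop as soon as $|x_d-\hat y_s|>7s$, and report the sign of $x_d-\hat y_s$. Answer arbitrarily if no height is marked or $s$ falls below $|\gamma|$.

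Suppose the empirical averages used are accurate to $c_2|\gamma|/(5s)$. Then (12) and induction give $|\hat y_s-y_-|\le7s$. The search stops by the time $14s<\delta(x)$, and it reports the sign of $x_d-y_-$ correctly.

This requires accuracy only at scales $s\ge\delta(x)/200$, and at each scale only for a bounded, deterministic family of boxes. For $\delta(x)\ge200\rho_1$, Bernstein's inequality bounds the failure probability by
$$\sum_{s\ge\delta(x)/200}C\exp(-cm\gamma^2s^{d-2})\le C(\rho_1/\delta(x))^2 .$$
For smaller $\delta(x)$ the bound is trivial. The same search with highest marked heights finds the sign of $x_d-y_+$, and the two signs determine the slab. ∎
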